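# Gated-Service Vacation Queues without Poisson Arrivals: A Min-Max Formula and the GI/M/1 Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit results for gated-service vacation queues rest on a branching structure supplied by Poisson arrivals. We ask what remains of it for other arrivals. For i.i.d. multiple vacations, started in equilibrium and independent of the input, we prove a min-max formula for the system delay with arbitrary arrival and service times. It yields stochastic decomposition and monotonicity. In the stable GI/M/1 queue, it expresses the delay distribution through the extinction probability of a supercritical branching process with emigration.

When the vacations of the GI/M/1 queue have a rational Laplace-Stieltjes transform, we obtain the stationary delay distribution explicitly under single vacations, under multiple vacations, and in the associated batch-service queue. These formulas need a nondegeneracy condition, and the excluded cases are limits of them. For exponential vacations whose rate exceeds the decay rate $\gamma$ of the ordinary GI/M/1 queue and avoids an explicit countable set, the delay tail is $t^\beta e^{-\gamma t}(Q(t)+o(1))$, where $Q$ is log-periodic and not constant.

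## 1 Introduction

This paper is about a single-server FIFO queue whose arrivals need not be Poisson. Generic interarrival times, service times and vacation lengths are written $G$, $H$ and $V$. They are positive and have finite means. We put $\lambda=1/\mathrm E[G]$ and, whenever steady state is discussed, assume $\rho=\lambda \mathrm E[H]<1$. Vacations are i.i.d. and independent of the input. The Laplace-Stieltjes transforms (LSTs) of $G$ and $V$ are $g^*(s)$ and $v^*(s)$, and $\hat V$ has the equilibrium distribution of $V$.

The customers present at the end of a vacation form a *group*. The server serves exactly this group and then leaves for the next vacation. If nobody is present, one of two rules applies.

* **(S)** *Single vacations.* The server waits, and the next customer forms a group alone.
* **(M)** *Multiple vacations.* The server starts another vacation at once.

For Poisson arrivals, model (M) is classical [10, 19], and model (S) was solved by Takine [20]; see also the dormant-server model of Borst [4]. These solutions superpose independent subcritical branching processes. Takine explains that the independence comes from the Poisson assumption, and that the corresponding iteration fails for Markovian arrival processes (MAPs).

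For non-Poisson arrivals, decomposition theorems are known under *exhaustive* service [6, 15]. Bertsimas and Mourtzinou [2] give decomposition relations for polling systems, which are exact for mixed generalized Erlang arrivals and asymptotic in heavy traffic for general renewal arrivals. Gated models with Markovian arrivals have been treated numerically [17], and a gated GI/M/$\infty$ system has been reduced in light traffic to an infinite linear system [16]. Monotonicity results for Poisson arrivals are in [1]. We know of no explicit solution of (S) or (M) for general renewal arrivals.

We ask whether the branching structure really belongs to Poisson arrivals. It turns out that exponential services supply another one, which is supercritical and runs backward in time. Section 2 derives it from a formula that holds in model (M) for every input. Section 3 solves both GI/M/1 models for vacations with rational LST, directly under a nondegeneracy condition and otherwise by a limit. Section 4 studies the delay tail for exponential vacations, and Section 5 treats the batch-service queue of [20].

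With i.i.d. copies of $G$, $H$ and $V$, we write
$$A_k=G_1+\dots+G_k,\qquad B_k=H_1+\dots+H_k,\qquad S_k=V_1+\dots+V_k,$$
all equal to zero for $k=0$. For $y\ge0$, we set
$$K(y)=\min\{k: A_k>y\},\qquad R(y)=A_{K(y)}-y .$$

## 2 System delay under multiple vacations

Let customers arrive at arbitrary times $a_1<a_2<\cdots$, with arbitrary service times $H_1,H_2,\dots$. Let $\{U_k\}_{k\in\mathbb Z}$ be the times at which vacations would end if nobody ever arrived. We take $\{U_k\}$ to be a stationary renewal process, independent of the input. Some such convention is needed: if $G=1$ and $H=V=1/2$, the initial phase is never forgotten.

Let $D_n$ be the system delay of customer $n$, that is, the time from arrival to departure. Looking backward from this customer, put
$$\bar A_i=a_n-a_{n-i},\qquad \bar B_i=H_n+H_{n-1}+\dots+H_{n-i+1}.$$

**Theorem 1.** *In model (M), $D_n\overset{d}{=}\hat V+Z_n$, where*
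$$Z_n=\min_{0=i_0<i_1<\dots<i_J=n}\ \max_{0\le j<J}\big(\bar B_{i_{j+1}}-\bar A_{i_j}+S_j\big).\tag{1}$$
*The minimum is also over $J$, and $\hat V$, $\{S_j\}$ and the input are independent.*

*Proof.* Condition on the input. Customers after $n$ do not affect $D_n$, so we delete them. Let $m_k$ be the number of customers who arrive strictly after the end of vacation $k$. As $k$ increases, $m_k$ decreases from $n$ to $0$, and vacation $k$ ends at time $U_k+\bar B_n-\bar B_{m_{k-1}}$. Put $U_k'=U_k+\bar B_n-a_n$. For $0\le i<n$, comparison with $a_{n-i}$ gives
$$m_k\le i\iff \bar B_{m_{k-1}}\le U'_k+\bar A_i.\tag{2}$$
If $k$ is the first index with $m_k=0$, customer $n$ leaves at time $U_k+\bar B_n$, so that $D_n=U'_k$. Hence $D_n\le t$ if and only if $m_{k(t)}=0$, where $k(t)=\max\{k:U_k'\le t\}$.

We claim that $m_k=0$ if and only if some sequence $0=i_0<\dots<i_J=n$ satisfies
$$\bar B_{i_{j+1}}\le U'_{k-j}+\bar A_{i_j},\qquad 0\le j<J.\tag{3}$$
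Given such a sequence, we have $m_{k-J}\le i_J$, and (2) gives $m_{k-j}\le i_j$ for $j=J-1,\dots,0$ in turn. Conversely, let $m_k=0$, and let $i_0<\dots<i_J$ be the distinct values of $m_k,m_{k-1},\dots$. For each $j<J$, there is $l\le k-j$ with $m_l=i_j$ and $m_{l-1}=i_{j+1}$. Then (2) and $U_l'\le U'_{k-j}$ give (3).

The process $\{U_k'\}$ is a deterministic shift of $\{U_k\}$. Therefore $\{t-U'_{k(t)-j}\}_{j\ge0}$ has the law of $\{\hat V+S_j\}_{j\ge0}$, and (3) with $k=k(t)$ gives $\Pr(D_n\le t)=\Pr(\hat V+Z_n\le t)$. ∎

Now suppose that the pairs $(a_i-a_{i-1},H_i)$ are stationary and ergodic. Extend them to a two-sided sequence, and define $\bar A_i$ and $\bar B_i$ for all $i\ge0$ by looking backward from one fixed customer.

**Corollary 2.** *For stationary ergodic input with $\rho<1$, the delays $D_n$ in model (M) increase stochastically to a finite limit $D\overset d=\hat V+Z$. The two terms are independent, and*
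$$Z=\min_{0=i_0<i_1<\cdots}\ \sup_{j\ge0}\big(\bar B_{i_{j+1}}-\bar A_{i_j}+S_j\big).\tag{4}$$
*Lengthening service times or shortening interarrival times makes every $D_n$, and hence $D$, stochastically larger.*

*Proof.* Define $Z$ by (4) with an infimum. Replacing the first index $i_j\ge n$ by $n$ and stopping there does not increase the maximum. Hence $Z_n\le Z_{n+1}\le Z$. For $i_j=j^2$, the $j$th term of (4) is $j^2(\mathrm E[H]-\mathrm E[G]+o(1))$, so that $Z<\infty$ a.s.

Let $\mathcal N(t)=\#\{i\ge1:\bar B_i\le t\}$. For $z>0$, define
$$I_0=0,\qquad I_{j+1}=\mathcal N(z_j),\qquad z_j=z+\bar A_{I_j}-S_j.\tag{5}$$
If $Z_n\le z$, induction shows that $I_j\ge i_j$ for an optimal sequence in (1). Thus $\lim Z_n\le z$ implies that $\{I_j\}$ is unbounded. Since $I_{j+1}\le I_j$ implies $I_{j+2}\le I_{j+1}$, an unbounded $\{I_j\}$ is strictly increasing. A strictly increasing $\{I_j\}$ is admissible in (4) and has supremum at most $z$. It follows that $Z=\lim Z_n$, that the infimum is attained, and that
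$$Z\le z\iff I_0<I_1<I_2<\cdots.\tag{6}$$
The last assertion holds because (1) increases with $\bar B_i$ and decreases with $\bar A_i$. ∎

**Remark.** With $S_j\equiv0$, (4) becomes Loynes' formula $\sup_i(\bar B_{i+1}-\bar A_i)$ [14]. The term $\hat V$ is the same as in Doshi's sample-path decomposition for exhaustive service [6]. Thus the whole effect of the gate is to replace Loynes' supremum by (4).

From here on, **arrivals form a renewal process, and service times are i.i.d. exponential with rate $\mu$, independent of the arrivals.** Let $N_\mu(\cdot)$ be a Poisson process of rate $\mu$, and consider the Markov chain
$$\xi_1\overset d=N_\mu(z),\qquad (\xi_{j+1}\mid \xi_j=k)\overset d=N_\mu\big((A_k-V)^+\big).\tag{7}$$
Without $V$, this is a Galton-Watson process with mean offspring number $1/\rho>1$. The vacation removes part of each generation, and so acts as emigration.

**Theorem 3.** *In the GI/M/1 model (M) with $\rho<1$ and any vacation distribution of finite mean, $\Pr(Z>z)$ is the extinction probability of (7). Moreover,*
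$$Z\overset d=B_{K(Z+V)},\tag{8}$$
*where $Z$, $V$, $\{A_k\}$ and $\{B_k\}$ on the right are independent.*

*Proof.* The process $\mathcal N$ in (5) is now Poisson with rate $\mu$. Put $\xi_j=(I_j-I_{j-1})^+$. On the event $\xi_1,\dots,\xi_j>0$, the construction of $I_1,\dots,I_j$ has used only $\mathcal N$ on $[0,z_{j-1}]$, the first $I_{j-1}$ interarrival times, and $V_1,\dots,V_{j-1}$. Given this information,
$$z_j-z_{j-1}=\bar A_{I_j}-\bar A_{I_{j-1}}-V_j$$
is distributed as $A_{\xi_j}-V$, and $\xi_{j+1}$ counts the points of $\mathcal N$ in $(z_{j-1},z_j]$. This gives (7), and the first assertion follows from (6).

Conditioning on $A_{\xi_1}-V$ in the first step of (7), we obtain
$$\Pr(Z\le z)=\Pr\big(Z+V\le A_{N_\mu(z)}\big)=\Pr\big(B_{K^-(Z+V)}\le z\big),$$
where $K^-(y)=\min\{k:A_k\ge y\}$. In particular, $Z$ is a mixture of Erlang variables. Hence $Z+V$ has no atoms, and $K^-$ may be replaced by $K$. ∎

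The passage from (7) to (8) is an instance of Siegmund duality [18].

## 3 Queue length and system delay distributions

In model (S), let $Y_n$ be the waiting time of the first customer of the $n$th group. Take the arrival of this customer as time $0$. If $Y_n=y$, the group has $K(y)$ members, the next customer arrives at time $y+R(y)$, and the next vacation ends at time $y+B_{K(y)}+V$. Hence $\{Y_n\}$ is a Markov chain with the first of the transitions
$$\text{(S)}\quad y\mapsto\big(B_{K(y)}+V-R(y)\big)^+,\qquad\qquad \text{(M)}\quad y\mapsto B_{K(y)}+V.\tag{9}$$
By (8), the law of $Z+V$ is stationary for the second. We treat the two chains together, and write $P$ for the transition operator.

**Lemma 4.** *Each chain in (9) has a unique stationary law. A variable $Y$ with this law has finite mean, and there are $C<\infty$ and $\varepsilon<1$ such that*
$$|P^nF(y)-\mathrm E[F(Y)]|\le C\varepsilon^n(1+y)$$
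*for every measurable $F$ with $|F(y)|\le1+y$.*

The proof is in Appendix A. In model (S), the stationary delay $D$ and queue length $L$ refer to long-run averages over customers and over time, respectively.

On the half-plane $\mathbb H=\{\operatorname{Re}\theta>0\}$, define
$$\phi(\theta)=\mu\big(1-g^*(\theta)\big),\qquad \phi(\infty)=\mu,$$
and let $\phi_n$ be the $n$th iterate, with $\phi_0(\theta)=\theta$. Up to the substitution $\theta=\mu(1-z)$, this is the offspring generating function in (7).

On $(0,\infty)$, $\phi$ is increasing, strictly concave and bounded, with $\phi'(0+)=1/\rho$. It therefore has a unique positive fixed point $\gamma<\mu$, and
$$\kappa=\phi'(\gamma)\in(0,1).$$
The delay in the ordinary GI/M/1 queue is exponential with this rate $\gamma$. Since $\phi$ maps $\mathbb H$ into itself, Schwarz's lemma gives $\phi_n\to\gamma$ locally uniformly on $\mathbb H$.

**From now on, $v^*$ is rational**, of degree $m$. This includes all phase-type vacations. Choose a minimal representation
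$$\Pr(V>y)=\boldsymbol\alpha e^{-\boldsymbol Ny}\boldsymbol e,\qquad \boldsymbol\alpha\boldsymbol e=1,$$
where $\boldsymbol N$ is $m\times m$ and $\boldsymbol e$ denotes a column of ones. By minimality, the vectors $\boldsymbol N^k\boldsymbol e$ $(k\geq 0)$ span $\mathbb C^m$, and the spectrum $\Sigma\subset\mathbb H$ of $\boldsymbol N$ is the set of poles of $v^*(-\theta)$.

For $F$ of at most linear growth, put
$$\widetilde F(\theta)=\int_0^\infty F(y)\,\theta e^{-\theta y}\,dy,\qquad \widetilde F(\infty)=F(0).$$
In model (M), let $c\equiv1$. In model (S), let
$$c(\theta,s)=\frac{\theta}{\phi(\theta)}\cdot\frac{\phi(\theta)-\phi(s)}{\theta-s},\qquad c(\infty,s)=g^*(s).$$
This function is holomorphic on $\mathbb H^2$. We then define
$$w(\theta)=c(\theta,\phi(\theta))\,v^*(-\phi(\theta)),\qquad \mathcal Tf(\theta)=w(\theta)f(\phi(\theta)),$$
$$\boldsymbol r_+(\theta)=\phi(\theta)\,\boldsymbol\alpha\big(\phi(\theta)\boldsymbol I-\boldsymbol N\big)^{-1}c(\theta,\boldsymbol N),\qquad r_0=1-w-\boldsymbol r_+\boldsymbol e,$$
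$$\boldsymbol r=(r_0,\boldsymbol r_+),\qquad \boldsymbol u[f]=\begin{pmatrix}f(\infty)\\ f(\boldsymbol N)\boldsymbol e\end{pmatrix}.$$
Functions of $\boldsymbol N$ are given by the holomorphic functional calculus. In model (M) we have $r_0=0$, and we delete the $0$th components of $\boldsymbol r$ and $\boldsymbol u$.

**Lemma 5.** *At every $\theta\in\mathbb H\cup\{\infty\}$ with $\phi(\theta)\notin\Sigma$,*
$$\widetilde{PF}=\mathcal T\widetilde F+\boldsymbol r\,\boldsymbol u[\widetilde F].\tag{10}$$

*Proof.* By analytic continuation, we may take $\theta\in(0,\infty]$. Start the chain from an exponential variable $X$ of rate $\theta$, with $X=0$ if $\theta=\infty$. Write $K=K(X)$ and $R=R(X)$.

The event $\{K\ge k\}=\{A_{k-1}\le X\}$ has probability $g^*(\theta)^{k-1}$. Given this event, $X-A_{k-1}$ is again exponential with rate $\theta$ and independent of $G_k,G_{k+1},\dots$. Consequently, $K$ is geometric, $B_K$ is exponential with rate $b=\phi(\theta)$, and $R$ is independent of $B_K$. Also,
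$$\mathrm E[e^{-sR}]=\mathrm E[e^{-s(G-X)}\mid G>X]=\frac{\theta\,(g^*(s)-g^*(\theta))}{(\theta-s)(1-g^*(\theta))},$$
which is the function $c(\theta,s)$ of model (S).

Convolution gives, for $y\geq 0$,
$$\Pr(B_K+V>y)=v^*(-b)e^{-by}+b\,\boldsymbol\alpha(b\boldsymbol I-\boldsymbol N)^{-1}e^{-\boldsymbol Ny}\boldsymbol e .$$
In model (S), replace $y$ by $y+R$ and take expectations. In both models, the next state then exceeds $y$ with probability $w(\theta)e^{-by}+\boldsymbol r_+(\theta)e^{-\boldsymbol Ny}\boldsymbol e$. It equals $0$ with probability $r_0(\theta)$. Integrating $F$ against this law gives (10). ∎

Thus, apart from a term of finite rank, $P$ moves the rate of an exponential distribution along an orbit of $\phi$. A similar mechanism occurs for the transfer operators of Levin, Sodin and Yuditskii [13].

Put $\Sigma_0=\Sigma\cup\{\infty\}$ in model (S) and $\Sigma_0=\Sigma$ in model (M), and let $\eta=v^*(-\gamma)$. We use the following nondegeneracy condition.

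**Condition (C).** *We have $\gamma\notin\Sigma$; $\phi_n(a)\notin\Sigma$ for all $a\in\Sigma_0$ and $n\ge1$; and $\eta\kappa^j\ne1$ for all integers $j\ge0$.*

Let $\mathcal O$ be the countable compact set consisting of $\gamma$ and the finite points $\phi_n(a)$, where $a\in\Sigma_0$ and $n\ge0$. Call $f$ *admissible* if it is holomorphic near $\mathcal O$ and, in model (S), has an assigned value at $\infty$. Under (C), $w$ and the entries of $\boldsymbol r$ are admissible, and $\mathcal T$ preserves admissibility.

We need the sums over $n$ of
$$\mathcal T^nf(\theta)=f(\phi_n(\theta))\prod_{k=0}^{n-1}w(\phi_k(\theta)).$$
Unlike the series for Poisson arrivals in [20], these can diverge. A finite Richardson extrapolation gives them the right value.

**Lemma 6.** *Assume (C). Choose an integer $J\ge0$ with $|\eta|\kappa^{J+1}<1$, and put*
$$p(t)=\sum_l p_lt^l=\prod_{j=0}^J\frac{t-\eta\kappa^j}{1-\eta\kappa^j}.$$
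*For admissible $f$, the series $\sum_{n\ge0}\omega^n\boldsymbol u[\mathcal T^nf]$ continues meromorphically to a disc of radius greater than one and is regular at $\omega=1$. Its value there is*
$$\boldsymbol s[f]=\lim_{n\to\infty}\sum_{l=0}^{J+1}p_l\sum_{k=0}^{n+l}\boldsymbol u[\mathcal T^kf].\tag{11}$$
*Over all $f$ that are holomorphic and bounded by one on a fixed neighborhood of $\mathcal O$, with $|f(\infty)|\le 1$, the limits are bounded and the convergence is uniformly geometric.*

The proof is in Appendix B. Let $\boldsymbol M$ be the square matrix whose $j$th column is $\boldsymbol s[r_j]$. Its order is $m+1$ in model (S) and $m$ in model (M), whatever the interarrival distribution.

**Theorem 7.** *Consider the GI/M/1 model (S) or (M) with $\rho<1$ and rational $v^*$, and assume (C). There is a unique row vector $\boldsymbol x$ such that*
$$\boldsymbol x\boldsymbol M=\boldsymbol x,\qquad \boldsymbol x\,\boldsymbol s[1]=1.$$
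*With $\Lambda[f]=\boldsymbol x\,\boldsymbol s[f]$, every measurable $F$ of at most linear growth satisfies*
$$\mathrm E[F(Y)]=\Lambda[\widetilde F].\tag{12}$$
*In model (S), a vacation ends with an empty system with probability $x_0$.*

*Proof.* The definition by continuation gives $\boldsymbol s[\mathcal Tf]=\boldsymbol s[f]-\boldsymbol u[f]$. Applying $\boldsymbol s$ to (10), we obtain
$$\boldsymbol s[\widetilde{PF}]=\boldsymbol s[\widetilde F]+(\boldsymbol M-\boldsymbol I)\boldsymbol u[\widetilde F].$$
For $F=1$, this reads $\boldsymbol M\boldsymbol e=\boldsymbol e$. Hence there is $\boldsymbol x\ne\boldsymbol 0$ with $\boldsymbol x\boldsymbol M=\boldsymbol x$. For any such vector, $\boldsymbol x\boldsymbol s[\widetilde{P^nF}]$ does not depend on $n$. By Lemma 4, $\widetilde{P^nF}\to\mathrm E[F(Y)]$ locally uniformly on $\mathbb H$ and at $\infty$. Lemma 6 therefore yields
$$\boldsymbol x\boldsymbol s[\widetilde F]=\boldsymbol x\boldsymbol s[1]\cdot\mathrm E[F(Y)].\tag{13}$$

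It remains to show that $\boldsymbol x\boldsymbol s[1]\ne0$. Applied to the difference of two solutions, this also gives uniqueness. Suppose that $\boldsymbol x\boldsymbol s[1]=0$, and take $F(y)=e^{-ty}$, so that $\widetilde F=f_t$ with $f_t(\theta)=\theta/(\theta+t)$. By Lemma 6, the function
$$t\mapsto\boldsymbol x\boldsymbol s[f_t]=\boldsymbol x\boldsymbol u[f_t]+\boldsymbol x\boldsymbol s[\mathcal Tf_t]$$
is holomorphic on the connected set $\mathbb C\setminus(-\mathcal O)$. By (13), it vanishes for $t>0$, and hence identically.

By (C), the last term is holomorphic near $-\Sigma$ as well. Writing $\boldsymbol x_+=(x_1,\dots,x_m)$, we see that the rational function $\boldsymbol x_+\boldsymbol N(\boldsymbol N+t\boldsymbol I)^{-1}\boldsymbol e$ has no poles. It vanishes at infinity, so it is zero. Thus $\boldsymbol x_+\boldsymbol N^k\boldsymbol e=0$ for all $k\ge1$, which forces $\boldsymbol x_+=\boldsymbol 0$.

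In model (S), the indicator $F$ of $\{0\}$ has $\mathcal T\widetilde F=0$ and $\boldsymbol x\boldsymbol s[\widetilde F]=x_0$, so that (13) gives $x_0=0$ too. This contradicts $\boldsymbol x\neq\boldsymbol 0$. After normalization, the same $F$ gives $\Pr(Y=0)=x_0$. ∎

**Remark.** Condition (C) excludes little. Replace $V$ by $V/\sigma$, where $\sigma>0$. For $\nu,\nu'\in\Sigma$, the equation $\phi_n(\sigma\nu')=\sigma\nu$ is analytic in $\sigma$, and it is not an identity because $\phi_n$ is bounded. Each of the other equations in (C) has finitely many solutions. Hence (C) holds for all but countably many $\sigma$. Appendix A shows that $\mathrm E[F(Y)]$ is continuous in $\sigma$, so every excluded case is a limit of (12).

Below, expressions inside $\Lambda[\cdot]$ are functions of $\theta$, we abbreviate $\phi(\theta)$ to $\phi$, and values at $\infty$ are limits along the real axis.

**Corollary 8.** *Under the assumptions of Theorem 7, the LST of the stationary system delay is*
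$$\text{(S)}\quad d^*(s)=\frac{\Lambda\Big[\dfrac{\theta}{(\theta+s)(\phi+s)}\Big]}{\Lambda[1/\phi]},\qquad\quad \text{(M)}\quad d^*(s)=\frac{1-v^*(s)}{s\,\mathrm E[V]}\,\Lambda\Big[\frac{\phi}{\phi+s}\Big].$$
*In model (S), every bounded measurable $F$ satisfies*
$$\mathrm E[F(D)]=\frac1{\Lambda[1/\phi]}\,\Lambda\bigg[\frac{\theta}{\theta-\phi}\bigg(\frac{\widetilde F(\phi)}{\phi}-\frac{\widetilde F(\theta)}{\theta}\bigg)\bigg].\tag{14}$$
*For $k\ge1$, the queue length probability $\Pr(L\ge k)$ in model (S) is the right-hand side of (14) with $\widetilde F(\theta)=\rho\,\phi(\theta)g^*(\theta)^{k-1}/\theta$.*

*Proof.* In model (M), $Z\overset d=B_{K(Y)}$ by (8). The proof of Lemma 5 shows that $y\mapsto \mathrm E[e^{-sB_{K(y)}}]$ has transform $\phi/(\phi+s)$. Now apply (12) and Corollary 2.

In model (S), the $k$th member of a group has delay $y-A_{k-1}+B_k$. The ergodic theorem gives $\mathrm E[F(D)]=\mathrm E[F_{\rm g}(Y)]/\mathrm E[K(Y)]$, where
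$$F_{\rm g}(y)=\mathrm E\Big[\sum_{k=1}^{K(y)}F(y-A_{k-1}+B_k)\Big]$$
has at most linear growth. Let $X$ and $X'$ be independent exponential variables with rates $\theta$ and $\phi$. As in Lemma 5,
$$\widetilde{F_{\rm g}}(\theta)=\sum_{k\ge1}g^*(\theta)^{k-1}\mathrm E[F(X+B_k)]=\frac\mu\phi\,\mathrm E[F(X+X')]=\frac\mu\phi\cdot\frac{\theta\widetilde F(\phi)-\phi\widetilde F(\theta)}{\theta-\phi}.$$
Taking $F=1$ gives $\mathrm E[K(Y)]=\mu\Lambda[1/\phi]$. This proves (14), and $F(y)=e^{-sy}$ gives $d^*(s)$.

Finally, $L\ge k$ exactly when the $k$th most recent arrival is still present. The delay of a customer is independent of the later interarrival times. Hence, as in the distributional form of Little's law [12], $\Pr(L\ge k)=\mathrm E[F(D)]$ with
$$F(y)=\lambda\int_0^y\Pr(A_{k-1}\le t<A_k)\,dt .$$
This function is bounded by one and has the stated transform. ∎

As a check, take Poisson arrivals with $\lambda=1$, $\mu=5$ and exponential vacations of mean one. Theorem 7 gives $x_0\approx0.37427$, and so does the different formula in [20].

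## 4 Tail of the system delay

In this section, $V$ is exponential with rate $\nu$, so that $\eta=\nu/(\nu-\gamma)$. Assume (C) for the moment, and define
$$\Pi_n(a)=\prod_{k=1}^n\frac{\nu}{\nu-\phi_k(a)},\qquad \Psi_a(t)=\sum_{n\ge0}\Pi_n(a)e^{-\phi_n(a)t}.$$
The sum is taken in the sense of Lemma 6. The proof of that lemma applies, with the weight of model (M), to any starting point $a$ whose forward orbit avoids $\nu$.

In model (M), $\hat V\overset d=V$ gives $D\overset d=Y$. Theorem 7 thus reduces to
$$\Pr(D>t)=\Psi_\nu(t)/\Psi_\nu(0).\tag{15}$$

In model (S), let $f$ be the function in brackets in (14) for $\widetilde F(\theta)=e^{-\theta t}$. The product of the weights telescopes, and
$$\mathcal T^nf(a)=\frac a{a-\phi(a)}\,\Pi_n(a)\,(b_{n+1}-b_n),\qquad b_n=\frac{e^{-\phi_n(a)t}}{\phi_n(a)}.$$
For $a=\infty$, the first factor is $1$ and $b_0=0$. Our summation method is linear and allows shifts of the index, so we may sum by parts. Since $\Pi_{n-1}(a)-\Pi_n(a)=-\Pi_n(a)\phi_n(a)/\nu$, we obtain
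$$\Lambda[1/\phi]\,\Pr(D>t)=\frac{x_0}{\mu-\nu}\Psi_\mu(t)+\frac{x_1}{\phi(\nu)-\nu}\Psi_\nu(t).\tag{16}$$

For gated polling systems with Poisson arrivals, Choudhury and Whitt [5] studied tails of the form $ct^\beta e^{-\gamma t}$ numerically. Duffield [7] computed the exponents on the hypothesis that this form holds. Equations (15) and (16) allow us to test that hypothesis.

**Theorem 9.** *Consider the GI/M/1 queue with $\rho<1$ and exponential vacations of rate $\nu>\gamma$. Put*
$$\beta=\frac{\log\big(\nu/(\nu-\gamma)\big)}{\log(1/\kappa)}.$$

*(a) Suppose that $\beta$ is not an integer. In model (S), suppose also that $\nu\notin\{\phi_n(\mu):n\ge0\}$. Then*
$$\Pr(D>t)=t^\beta e^{-\gamma t}\big(Q(t)+o(1)\big),\qquad t\to\infty,$$
*where $Q$ is continuous, $Q(\kappa t)=Q(t)$, and $Q$ is not constant.*

*(b) In model (M), if $\beta$ is an integer, the density of $D$ is $e^{-\gamma t}$ times a polynomial of degree $\beta$. In particular, if $\nu=\gamma/(1-\kappa)$, then $D$ is Erlang with two stages of rate $\gamma$.*

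Thus, in model (M) with $\nu>\gamma$, an asymptotic constant exists if and only if $\beta$ is an integer. This applies to Poisson arrivals as well.

Log-periodic factors are familiar in branching processes [3]. We use the standard Mellin computation of their Fourier coefficients [9]; see [8] for a recent application to other functional equations.

*Proof.* (a) The hypotheses are exactly (C). For $a>\gamma$, put $\delta_n=\phi_n(a)-\gamma>0$. Since $\delta_{n+1}/\delta_n=\kappa+O(\delta_n)$, the Koenigs limit
$$\chi(a)=\lim_{n\to\infty}\kappa^{-n}\delta_n\in(0,\infty)$$
exists, and $\chi(\phi(a))=\kappa\chi(a)$. The function $\chi$ is strictly increasing. Indeed, for $a'>a$, the mean value theorem writes $\kappa^{-n}(\phi_n(a')-\phi_n(a))$ as $a'-a$ times a product of positive factors $1+O(\kappa^k)$, $k<n$.

Now let $a=\nu$ or, in model (S), $a=\mu$. The factors of $\eta^{-n}\Pi_n(a)$ are nonzero and equal to $1+O(\kappa^k)$. Since $\eta\kappa^\beta=1$, the limit $C_a=\lim\Pi_n(a)\delta_n^\beta$ exists and is nonzero.

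Let $q=\lfloor\beta\rfloor$, and define
$$\zeta(t)=t^{-\beta}\Big(e^{-t}-\sum_{j=0}^q\frac{(-t)^j}{j!}\Big),\qquad \Xi(t)=\sum_{i\in\mathbb Z}\zeta(\kappa^it).$$
We have $|\zeta(t)|\le C\min(t^{q+1-\beta},t^{q-\beta})$, so $\Xi$ is continuous. In $e^{\gamma t}\Psi_a(t)$, split off the Taylor polynomial of degree $q$ of each $e^{-\delta_nt}$. By linearity, these parts sum to a polynomial in $t$ of degree at most $q$. Hence
$$t^{-\beta}e^{\gamma t}\Psi_a(t)=\sum_{n\ge0}\Pi_n(a)\delta_n^\beta\,\zeta(\delta_nt)+O(t^{q-\beta}),$$
where the series converges geometrically in the ordinary sense.

Write $t=\kappa^{-l}y$ with $l$ an integer and $1\le y<1/\kappa$, and put $n=l+i$. As $l\to\infty$, the $i$th term tends to $C_a\zeta(\chi(a)\kappa^iy)$ uniformly in $y$. The bound on $\zeta$ supplies a summable majorant. The series is therefore $C_a\Xi(\chi(a)t)+o(1)$. By (15) and (16), the asserted expansion holds with
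$$Q(t)=c_0\,\Xi(\chi(\mu)t)+c_1\,\Xi(\chi(\nu)t).$$
In model (M), $c_0=0$ and $c_1\ne0$. In model (S), $c_0$ is a nonzero multiple of $x_0=\Pr(Y=0)$. This probability is positive, because $R(y)>0$ and $B_{K(y)}+V$ can be arbitrarily small.

Put $\ell=\log(1/\kappa)$ and $\tau=2\pi/\ell$. The Cauchy-Saalschütz integral for the gamma function gives
$$\int_0^\infty\zeta(t)\,t^{-\mathrm ik\tau-1}\,dt=\Gamma(-\beta-\mathrm ik\tau).$$
Hence the $k$th Fourier coefficient of the $\ell$-periodic function $u\mapsto Q(e^u)$ is
$$\frac{\Gamma(-\beta-\mathrm ik\tau)}{\ell}\Big(c_0\chi(\mu)^{\mathrm ik\tau}+c_1\chi(\nu)^{\mathrm ik\tau}\Big).\tag{17}$$
The gamma function has no zeros, which settles model (M).

In model (S), suppose that (17) vanishes for $k=1$ and $k=2$. Then $\chi(\mu)^{\mathrm i\tau}=\chi(\nu)^{\mathrm i\tau}$, that is, $\chi(\nu)=\kappa^j\chi(\mu)$ for some integer $j$. If $j\ge0$, then $\nu=\phi_j(\mu)$, which is excluded. If $j<0$, then $\mu=\phi_{-j}(\nu)$, which is impossible because $\phi<\mu$ on $(0,\infty)$.

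(b) Lemma 5 does not require (C), and here it reads
$$\widetilde{PF}=\mathcal T\widetilde F+(1-\mathcal T1)\widetilde F(\nu).$$
On Taylor expansions at $\gamma$ modulo $(\theta-\gamma)^{\beta+1}$, the operator $\mathcal T$ is triangular with diagonal $\eta,\eta\kappa,\dots,\eta\kappa^\beta$. Only the last entry equals one. Hence there is a functional
$$\Lambda_0f=\sum_{j=0}^\beta \lambda_jf^{(j)}(\gamma),\qquad \lambda_\beta\ne0,$$
with $\Lambda_0\mathcal T=\Lambda_0$. It satisfies $\Lambda_0\widetilde{PF}=\Lambda_0\widetilde F$, so Lemma 4 gives $\Lambda_0\widetilde F=(\Lambda_01)\,\mathrm E[F(Y)]$.

The left-hand side is the integral of $F$ against $e^{-\gamma t}$ times a polynomial of degree exactly $\beta$. Hence $\Lambda_01\ne0$, and $D\overset d=Y$ has a density of the stated form. This density vanishes at $0$, since $\Pr(D\le t)\le\nu t\Pr(Z\le t)=o(t)$. For $\beta=1$, that is, for $\nu=\gamma/(1-\kappa)$, it must therefore be $\gamma^2te^{-\gamma t}$. ∎

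**Remark.** The oscillation can be visible. For deterministic arrivals with $\rho=0.2$, we have $\kappa\approx0.035$. In model (M) with $\beta=1/2$, (17) then shows that the first harmonic of $Q$ has amplitude about 4% of the mean.

## 5 Applications to batch-service queues

In the batch-service queue of [20], a free server takes all waiting customers as one batch, or waits for the next arrival if there are none. A batch of size $k$ requires time $B_k+V$, and its members leave together. The waiting times of the first customers of successive batches follow chain (S) in (9). Theorem 7 therefore applies with renewal arrivals.

**Theorem 10.** *Suppose that arrivals are renewal, $H$ is exponential, $\rho<1$, $v^*$ is rational, and (C) holds for model (S). With the functional $\Lambda$ of that model, the system delay in the batch-service queue has LST*
$$d^*(s)=\frac{(\mu+s)\,v^*(s)}{\mu\,\Lambda[1/\phi]}\;\Lambda\bigg[\frac{\theta\,\phi(\theta+s)}{(\theta+s)\,(\phi(\theta)+s)\,(\phi(\theta+s)+s)}\bigg].$$

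*Proof.* Let the first customer of a batch wait for an exponential time $X$ of rate $\theta$. Put $K=K(X)$ and $h=\mu/(\mu+s)$. The $k$th member has delay $X-A_{k-1}+B_K+V$. Given $K\ge k$, the pair $(X-A_{k-1},\,K-k+1)$ has the law of $(X,K)$. Therefore
$$\mathrm E\Big[\sum_{k=1}^Ke^{-s(X-A_{k-1}+B_K+V)}\Big]=\frac{v^*(s)}{1-hg^*(\theta)}\,\mathrm E[e^{-sX}h^K].$$
Here $1-hg^*(\theta)=(\phi(\theta)+s)/(\mu+s)$. Absorbing $e^{-sX}$ into the density of $X$ changes its rate to $\theta+s$, so that
$$\mathrm E[e^{-sX}h^K]=\frac\theta{\theta+s}\cdot\frac{\phi(\theta+s)}{\phi(\theta+s)+s}.$$
Apply (12) and divide by the mean batch size $\mu\Lambda[1/\phi]$. ∎

## 6 Remarks on more general models

Theorem 1 and Corollary 2 cover the MAP/GI/1 queue with multiple vacations. The correlations that obstruct the forward branching argument of [20] therefore do not obstruct decomposition or monotonicity. The backward branching property needs more, because it uses the independent increments of the service-counting process $\mathcal N$.

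Two cases are not settled here. The proof of Theorem 1 does not extend to single vacations, where idle periods shift the vacation process by amounts that depend on the input. Also, Theorem 3 holds for every vacation distribution with finite mean, but we solve (8) explicitly only for rational $v^*$.

## Appendix A. Proof of Lemma 4

We use Harris' theorem in the following form [11]. Suppose that $PW\le aW+b$ for a function $W\ge0$ and constants $a<1$ and $b$. Suppose also that, on every sublevel set of $W$, the measures $P(y,\cdot)$ dominate a common nonzero measure. Then the stationary law is unique and integrates $W$, and convergence to it is geometric in the norm with weight $1+W$.

Take $W(y)=y$. For both chains, $PW(y)\le\mathrm E[K(y)]/\mu+\mathrm E[V]$. By the elementary renewal theorem, this is at most $ay+b$ for any $a\in(\rho,1)$ and a suitable $b$.

For $y\le y_0$, the next state is $(H_1+\Delta_y)^+$, where $\Delta_y$ is independent of $H_1$ and
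$$|\Delta_y|\le V+\sum_{i=1}^{K(y_0)}(H_{i+1}+G_i).$$
Choose $b_0$ such that the right-hand side is at most $b_0$ with probability at least $1/2$. Then $P(y,\cdot)$ dominates the measure with density $\frac12\mu e^{-\mu(t+b_0)}$ on $t>b_0$. This proves the lemma. ∎

*Continuity in the vacation scale.* Let $P_\sigma$ and $\pi_\sigma$ be the transition operator and stationary law for $V/\sigma$. Let $\|\cdot\|$ be the total variation norm with weight $1+y$. For rational $v^*$, the variable $V$ has a continuous density, so the law of $V/\sigma$ is continuous in this norm by Scheffé's lemma. Hence
$$\|P_\sigma(y,\cdot)-P_1(y,\cdot)\|\le\epsilon_\sigma(1+y),$$
where $\epsilon_\sigma\to0$ as $\sigma\to1$. The telescoping identity $\pi_\sigma-\pi_1=\sum_{n\ge0}\pi_\sigma(P_\sigma-P_1)P_1^n$ and Lemma 4 give
$$\|\pi_\sigma-\pi_1\|\le C'\epsilon_\sigma\|\pi_\sigma\|\le C'\epsilon_\sigma\big(\|\pi_1\|+\|\pi_\sigma-\pi_1\|\big).$$
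Thus $\|\pi_\sigma-\pi_1\|\to0$.

*The initial phase.* In the GI/M/1 model (M), the waiting times of the first customers of groups also form a Markov chain. It differs from chain (S) only in that a negative value is replaced by a residual vacation instead of $0$. By Lorden's inequality, that residual has mean at most $\mathrm E[V^2]/\mathrm E[V]$. For rational $v^*$, the drift and minorization above therefore still hold. The long-run delay distribution is then independent of the initial convention of Section 2.

## Appendix B. Proof of Lemma 6

Put $d=1$ in model (S) and $d=0$ in model (M), so that $w(\gamma)=\eta\kappa^d$. If $f$ vanishes to order at least $i$ at $\gamma$, then so does $\mathcal Tf$, and $(\mathcal T-\eta\kappa^{d+i})f$ vanishes to order at least $i+1$. Hence $h=p(\mathcal T)f$ vanishes at $\gamma$ to order at least $q=J+1-d$.

Fix $\varepsilon$ with $|\eta|\kappa^{J+1}<\varepsilon<1$, and let $f$ be bounded by one as in the statement. Inside the given neighborhood, choose a closed disc $\Delta$ centered at $\gamma$ so small that, for some $\kappa'<1$,
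$$|\phi(\theta)-\gamma|\le\kappa'|\theta-\gamma|\quad\text{and}\quad |w(\theta)|(\kappa')^{q}\le\varepsilon,\qquad\theta\in\Delta.$$
Schwarz's lemma gives $|h(\theta)|\le C|\theta-\gamma|^q$ on $\Delta$. Consequently, $|\mathcal T^nh|\le C'\varepsilon^n$ there.

A fixed iterate of $\phi$ maps $\Sigma_0$ into the interior of $\Delta$. It does the same for small closed discs around the points of $\Sigma$. By (C), these discs can be chosen so that their intermediate images stay in the given neighborhood and avoid the poles of $w$. Cauchy's formula for functions of $\boldsymbol N$ then gives
$$|\boldsymbol u[\mathcal T^nh]|\le C''\varepsilon^n .$$
All constants are independent of $f$, and each single $\boldsymbol u[\mathcal T^nf]$ is likewise bounded uniformly in $f$.

The vector $\boldsymbol u[\mathcal T^nh]$ is the coefficient of $\omega^{n+J+1}$ in the formal product
$$\prod_{j=0}^J\frac{1-\eta\kappa^j\omega}{1-\eta\kappa^j}\cdot\sum_{k\ge0}\omega^k\boldsymbol u[\mathcal T^kf].$$
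This product therefore converges for $|\omega|<1/\varepsilon$, which gives the meromorphic continuation. At $\omega=1$, the first factor equals one, and the partial sum of the product up to degree $n+J+1$ is the expression in (11). ∎
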